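# Globally Optimal Minimum-Effort Powered Descent with Bounded Thrust and Exact Mass Depletion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves the fixed-time, minimum-effort powered-descent problem with a maximum-thrust bound and weighted terminal errors, without approximating the mass. The problem is nonconvex, because burning propellant raises the acceleration available later. Without path constraints, the optimum is shown to be unique for every vehicle, flight time and propellant load. It is given by an explicit law whose six parameters minimize a strongly convex function. A ground constraint is then added, assuming that a vertical full-thrust burn clears the ground. Let $t_b$ be the time in which full thrust would consume the entire initial mass. If the flight time is below $t_b$, or the wet-to-dry mass ratio is below $e$, the optimum is again unique and its thrust magnitude is continuous. A mass iteration then converges to it from every feasible start. Finally, for flight times below $t_b$ and no propellant limit, the relaxed control effort is a convex functional, and every normal extremal is globally optimal under arbitrary convex constraints on position, velocity and thrust-acceleration. This convexity fails for every flight time above $t_b$.

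## I. Introduction

Powered descent brings a lander to rest at a designated site by means of its rocket engine. A useful guidance law must respect the thrust limit and the propellant load, keep the vehicle above the ground, and be reliably computable. Laws that minimize the integral of the squared thrust-acceleration are attractive because their commands are simple and avoid bang-bang switching.

The basic law of this kind is E-guidance [2], whose optimality for unbounded thrust was shown in [3]. For a descending vehicle, it clears the ground when the flight time is less than three times the ratio of altitude to sink rate [4]. Pyramid-shaped path constraints were added in [5], still without a thrust bound. A bound was included in [6], which obtains a unique optimum for a combined fuel and effort cost, but with constant mass and no path constraints.

Mass depletion changes the nature of the problem, since the acceleration bound then depends on all earlier commands. The standard treatment, due to Açıkmeşe and Ploen [7], linearizes this bound about a reference mass history and is conservative. The method of [8] retains the exact bound, but its convergence is left open. The exact model is analyzed in [9] for terminal costs, where necessary conditions yield the Max-Min-Max or Max-Singular-Max structure.

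The closest work is that of Nataf and Shaferman [1], who pose the minimum-effort problem with mass depletion and bounded thrust. They prescribe the mass as a function of time, give the vertical channel priority, and update the mass iteratively. Their law solves this modified problem. Its collision guarantee needs the flight-time restriction of [4] and an unsaturated vertical channel. They do not determine the optimum of the original problem or prove convergence of the mass update.

The present paper solves the original problem. The key observation is that the nonconvexity acts through a single scalar, the mass co-state. A Sturm-type comparison excludes competing extremals when a certain integral of this co-state is less than one, and the optimality conditions themselves bound that integral. With $t_f$ the flight time and $t_b=m_0I_{sp}g_0/T_{\max}$, the results are as follows.

1. If $t_f<t_b$ and no propellant limit is imposed, every normal extremal is globally optimal under any convex constraints on position, velocity and thrust-acceleration (Theorem 2). The relaxed effort is then convex, and the threshold $t_b$ for this convexity is sharp (Theorem 3).
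2. Without path constraints, no restriction on the parameters is needed. The optimum is unique and switches into or out of saturation at most three times (Theorem 4).
3. Suppose that $t_f<t_b$ or that the mass ratio is below $e$, and that a vertical full-thrust burn clears the ground. Then the problem with both ground and propellant constraints has a unique optimum, with continuous thrust magnitude (Theorem 5). Repeated linearization of the thrust bound converges globally to it (Theorem 6).

I know of no earlier uniqueness or global-optimality theorem for the minimum-effort problem with the exact mass-dependent bound.

Sections II and III give the model and the optimization problem. The guidance law is derived in Sec. IV and its computation is treated in Sec. V. Section VI compares it with prescribed-mass guidance, and Sec. VII concludes. Two technical proofs are placed in the Appendices.

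## II. Models Derivation

The origin is at the landing site. The unit vector $\mathbf e_z$ points upward, opposite to the convention of [1], and $h=r_z$ is the altitude. With constant gravity $g>0$,

$$
\dot{\mathbf r}=\mathbf V,\qquad \dot{\mathbf V}=\mathbf u-g\mathbf e_z,\qquad \dot m=-\frac{m|\mathbf u|}{I_{sp}g_0},\qquad m|\mathbf u|\le T_{\max},\qquad m\ge m_{dry}. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm. The norm and inner product of $L^2(0,t_f)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $x_+=\max\{x,0\}$.

From now on, time is measured in units of $t_b$ and velocity in units of $I_{sp}g_0$. The unit of acceleration is then $T_{\max}/m_0$. In terms of the logarithmic mass $s=\ln(m_0/m)$, as in [7],

$$
\dot s=|\mathbf u|,\qquad s(0)=0,\qquad |\mathbf u|\le a:=e^{s},\qquad s(t_f)\le s_{\max}:=\ln\frac{m_0}{m_{dry}}\in(0,\infty]. \tag{2}
$$

The conditions of the Introduction become $t_f<1$ and $s_{\max}<1$. The value $s_{\max}=\infty$ means that no propellant limit is imposed.

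The quantity $1/a$ decreases at most at unit rate, with equality at full thrust. Hence

$$
s(t)\le s^\uparrow(t):=\min\{-\ln(1-t),\,s_{\max}\}, \tag{3}
$$

where $-\ln(1-t)$ is read as $\infty$ for $t\ge1$.

## III. Optimization Problem Formulation and Coordinate Change

### A. Optimization Problem Formulation

Let $\mathbf x=(\mathbf r,\mathbf V)$, and let $\mathbf M=\operatorname{diag}\{\mathbf M_{rr},\mathbf M_{VV}\}$ be a diagonal matrix of nonnegative weights. For fixed $t_f$, the cost is

$$
\mathcal J=\tfrac12|\mathbf M\mathbf x(t_f)|^2+\tfrac12\int_0^{t_f}|\mathbf u|^2\,dt. \tag{4}
$$

**Problem P** is to minimize Eq. (4) subject to Eq. (1). For $s_{\max}=\infty$, it is the problem posed in [1] before any approximation. **Problem G** adds the constraint $h\ge0$ on $[0,t_f]$. Contact with the plane $h=0$ is allowed, so in practice this plane is a safety floor.

Following [7], introduce a slack variable $\sigma$ for the acceleration magnitude. With $s(t)=\int_0^t\sigma$, let

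$$
\mathcal A=\{\sigma\in L^2:\ 0\le\sigma\le e^{s}\ \text{a.e.},\ \ s(t_f)\le s_{\max}\}.
$$

A *pair* $(\mathbf u,\sigma)$ satisfies $\sigma\in\mathcal A$ and $|\mathbf u|\le\sigma$. Physical controls are the pairs with $|\mathbf u|=\sigma$. The *relaxed problem* minimizes, over all pairs,

$$
\mathcal J(\mathbf u,\sigma)=\Psi(\mathbf u)+\tfrac12\|\sigma\|^2, \tag{5}
$$

where $\Psi$ is any convex functional with values in $(-\infty,\infty]$.

In Problem P, $\Psi$ is the terminal cost. In Problem G, it also equals $\infty$ when $h\ge0$ is violated. Since $\mathbf x$ is affine in $\mathbf u$, hard terminal conditions, glide-slope cones and speed limits fit the same form.

The relaxed problem remains nonconvex because of the bound $\sigma\le e^s$. However, weak convergence of $\sigma$ implies uniform convergence of $s$, so the set of pairs is closed under weak limits of sequences.

### B. Coordinate Change

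With $t_{go}=t_f-t$, the terminal projection [1, 10] is

$$
\mathbf Z=\mathbf M\begin{bmatrix}\mathbf r+t_{go}\mathbf V-\frac12gt_{go}^2\mathbf e_z\\ \mathbf V-gt_{go}\mathbf e_z\end{bmatrix},\qquad
\dot{\mathbf Z}=\tilde{\mathbf B}\mathbf u,\qquad
\tilde{\mathbf B}=\begin{bmatrix}t_{go}\mathbf M_{rr}\\ \mathbf M_{VV}\end{bmatrix}. \tag{6}
$$

The terminal cost equals $\frac12|\mathbf Z(t_f)|^2$.

## IV. Bounded Guidance Law Derivation

### A. General Solution

Pricing the acceleration by a primer vector $\mathbf p(t)$ and aligning the thrust with it leaves a scalar problem. For $q=|\mathbf p|\in L^2$, this *throttle problem* is

$$
\max_{\sigma\in\mathcal A}\ \Phi_q(\sigma),\qquad \Phi_q(\sigma)=\int_0^{t_f}\left(q\sigma-\tfrac12\sigma^2\right)dt. \tag{7}
$$

A maximizer exists, because $-\Phi_q$ is coercive and weakly lower semicontinuous.

Write $\sigma=\theta e^s$ with $\theta\in[0,1]$, and apply the maximum principle for data measurable in time [11, Ch. 6]. In the abnormal case, the co-state $\lambda$ would be negative throughout and the propellant limit would be active. This is impossible, since $\lambda<0$ would force $\sigma=0$.

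The Hamiltonian is therefore $(q+\lambda)\theta e^s-\frac12\theta^2e^{2s}$. With $w=q+\lambda$, it gives

$$
\dot s=\sigma=\min\{a,w_+\},\qquad \dot\lambda=-a(w-a)_+,\qquad s(0)=0, \tag{8}
$$

$$
s(t_f)\le s_{\max},\qquad \lambda(t_f)\le0,\qquad \lambda(t_f)=0\ \text{ if }\ s(t_f)<s_{\max}. \tag{9}
$$

A profile $\sigma$ that satisfies Eqs. (8) and (9) for some $\lambda$ is a *throttle extremal*.

For each $\ell=\lambda(0)$, Eq. (8) has a unique solution, which depends continuously on $\ell$ in the uniform norm. Indeed, the system is locally Lipschitz with an integrable constant, and the bounds $\lambda\le\ell$ and $\sigma\le(q+\ell)_+$ prevent blow-up. Define $\Lambda(\ell)=\lambda(t_f)$.

A pair $(\bar{\mathbf u},\bar\sigma)$ of finite cost is an *extremal with primer* $\mathbf p\in L^2$ if $\bar\sigma$ is a throttle extremal for $q=|\mathbf p|$ and

$$
\mathbf p^T\bar{\mathbf u}=q\bar\sigma\ \text{ a.e.},\qquad \Psi(\mathbf u)\ge\Psi(\bar{\mathbf u})-\langle\mathbf p,\mathbf u-\bar{\mathbf u}\rangle\quad\text{for all }\mathbf u. \tag{10}
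$$

These are the normal first-order conditions, with the multipliers of all convex constraints collected in $\mathbf p$. They will be shown to be sufficient by proving that the throttle extremal is unique.

### B. Switching Times

Let $S=w-a$. A *saturated arc* is a component of the set $\{S>0\}$. For Lipschitz $q$, define

$$
W=\begin{cases}w,& w\le a,\\ \sqrt{2aw-a^2},& w>a.\end{cases}
$$

This is a $C^1$ function of $(w,a)$. It increases with $w$, and $W>a$ exactly when $w>a$. Differentiation turns Eq. (8) into

$$
\dot s=\sigma=\min\{e^s,W_+\},\qquad \dot W=\dot q\,\frac{e^s}{\max\{e^s,W\}}. \tag{11}
$$

In particular, $\sigma$ is nondecreasing on any interval where $q$ is nondecreasing.

Call $q$ *V-shaped* if it is Lipschitz, nonincreasing on some $[0,t_*]$, and nondecreasing on $[t_*,t_f]$. Every convex Lipschitz function is V-shaped.

**Lemma 1.** *If $q$ is V-shaped, then $\sigma(t)$ and $s(t)$ in Eq. (8) are nondecreasing in $\ell$ for every $t$.*

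*Proof.* On $[0,t_*]$, $W$ is nonincreasing and $a$ is nondecreasing. Saturation can therefore occur there only on an initial interval, where $a=1/(1-t)$. Since $(1-t)_+a\le1$ at all times,

$$
\dot W=\frac{\dot q}{\max\{1,(1-t)_+W\}}\qquad\text{on }[0,t_*].
$$

This scalar equation preserves the order of $W$. Scalar comparison in the first part of Eq. (11) then orders $s$.

On $[t_*,t_f]$, $\dot s$ is nondecreasing in $W$, and $\dot W$ is nondecreasing in $s$. Such a cooperative system preserves componentwise order, by Gronwall's inequality for the negative parts of the differences (the Kamke–Müller principle). The order of $\sigma$ follows from Eq. (11). ∎

**Lemma 2.** *Let $q=|\mathbf p|$ with $\mathbf p$ affine in time. For any solution of Eq. (8), at most one saturated arc follows the first time at which $S\le0$. If that arc begins at $t_1$, then $|\dot{\mathbf p}|\ge a(t_1)^2$.*

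*Proof.* Equation (8) gives

$$
\dot S=\dot q-aw_+=\dot q-a^2-\gamma S
$$

for a measurable $\gamma$ with $0\le\gamma\le a$. Thus the derivative of $G=S\exp\int_0^t\gamma$ has the sign of $\dot q-a^2$.

Put $\kappa=|\dot{\mathbf p}|$. If $\kappa=0$, then $G$ decreases and the claim is immediate. Otherwise, $q^2=q_0^2+\kappa^2(t-t_c)^2$ for some $q_0$ and $t_c$. For $t>t_c$, the function $\dot q$ is positive and concave, and $s$ is convex by Eq. (11). Hence $\ln\dot q-2s$ is concave there, and $\{\dot q>a^2\}$ is an interval.

It follows that $G$ is first nonincreasing, then increasing, then nonincreasing, where any phase may be absent. This proves the first claim. Entry into saturation at $t_1$ requires $\kappa\ge\dot q>a^2\ge a(t_1)^2$ at some later time, which proves the second. ∎

### C. Uniqueness of the Throttle Profile

Consider a solution of Eq. (8) with $\lambda(t_f)=0$, so that $\lambda\ge0$. It satisfies **condition (H)** if there is a $t_0\in[0,t_f]$ such that

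$$
\operatorname*{ess\,inf}_{[0,t]}S>0\quad\text{for every }0<t<t_0,\qquad\qquad \int_{t_0}^{t_f}\lambda\,dt<1. \tag{12}
$$

The next lemma is the central step. Its proof adapts the classical Sturm–Picone and Lyapunov arguments, using the relative mass difference as the test function.

**Lemma 3.** *If $\Lambda(\ell^*)=0$ and the corresponding solution satisfies (H), then $\Lambda(\ell)$ has the sign of $\ell-\ell^*$ for all $\ell\ne\ell^*$ near $\ell^*$.*

*Proof.* If $t_0>0$, decrease it slightly, so that $S$ has a positive lower bound on $[0,t_0]$ and the integral in Eq. (12) remains below one. Label the solutions for $\ell$ and $\ell^*$ by 0 and 1, with $\lambda_1(0)>\lambda_0(0)$. For $\ell$ near $\ell^*$, both are saturated up to $t_0$, and

$$
K:=\int_{t_0}^{t_f}(t-t_0)(-\dot\lambda_1)\,dt=\int_{t_0}^{t_f}\big(\lambda_1(t)-\lambda_1(t_f)\big)\,dt<1. \tag{13}
$$

Define

$$
y=s_1-s_0,\qquad d=\lambda_1-\lambda_0,\qquad \eta=1-e^{-y}.
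$$

Up to $t_0$, $y=0$ and $\dot d=-ad$, so $d(t_0)>0$. It suffices to show that $d$ never vanishes. Suppose that its first zero is $t'\in(t_0,t_f]$. Scalar comparison in Eq. (8) gives $y\ge0$ on $[t_0,t']$.

Write $w_i=\sigma_i+\nu_i-\rho_i$, where $\nu_i=(w_i-a_i)_+$ and $\rho_i=(-w_i)_+$. Then

$$
d=\dot y+(\nu_1-\nu_0)-(\rho_1-\rho_0),\qquad
\dot d=-a_0(\nu_1-\nu_0)+\dot\lambda_1\eta,\qquad
a_0\eta=e^{-y}(a_1-a_0).
$$

Using $\dot\eta=e^{-y}\dot y$ and $\nu_i(a_i-\sigma_i)=\rho_i\sigma_i=0$, one obtains

$$
\frac{d}{dt}(\eta d)=e^{-y}\Big[\dot y^2+\nu_1(a_0-\sigma_0)+\nu_0(a_1-\sigma_1)+\rho_1\sigma_0+\rho_0\sigma_1\Big]+\dot\lambda_1\eta^2. \tag{14}
$$

Every term in the bracket is nonnegative, and $e^{-y}\dot y^2=e^{y}\dot\eta^2\ge\dot\eta^2$.

Let $N=\int_{t_0}^{t'}\dot\eta^2\,dt$. The Cauchy–Schwarz inequality gives $\eta(t)^2\le(t-t_0)N$. Since $\eta d$ vanishes at $t_0$ and at $t'$, integrating Eq. (14) yields $0\ge(1-K)N$.

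Therefore $N=0$, and the two solutions have the same $(s,\lambda)$ at $t'$. This contradicts backward uniqueness for Eq. (8). ∎

**Lemma 4.** *A solution of Eq. (8) with $\lambda(t_f)=0$ satisfies (H) if $t_f<1$, or if $s(t_f)<1$, or if $q=|\mathbf p|$ with $\mathbf p$ affine.*

*Proof.* In the first two cases, let $t_0$ be the first time at which $\lambda\le a$. The function $\lambda-a$ is nonincreasing, and $S\ge\lambda-a$. This gives the first part of Eq. (12).

If $t_f<1$, Eq. (3) gives

$$
\int_{t_0}^{t_f}\lambda\,dt\le a(t_0)(t_f-t_0)\le\frac{t_f-t_0}{1-t_0}<1.
$$

If $s(t_f)<1$, note that $\sigma=\min\{a,q+\lambda\}\ge\lambda$ after $t_0$. The integral is then at most $s(t_f)$.

In the affine case, let $t_0$ be the first time at which $S\le0$, or $t_f$ if there is none. The first part of Eq. (12) holds by continuity. If no saturated arc follows $t_0$, then $\lambda=0$ on $[t_0,t_f]$.

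Otherwise, Lemma 2 gives exactly one such arc, with endpoints $t_1<t_2$. The co-state equals a constant $\bar\lambda>0$ on $[t_0,t_1]$ and vanishes on $[t_2,t_f]$. Set

$$
A=a(t_1),\qquad L=t_1-t_0,\qquad X=\bar\lambda L,\qquad \epsilon=1-\bar\lambda/A\in[0,1).
$$

On the saturated arc, $1/a$ decreases at unit rate, so $t_2-t_1<1/A$. Hence

$$
\int_{t_0}^{t_f}\lambda\,dt<X+1-\epsilon,
$$

and it remains to show that $X\le\epsilon$.

Since $\sigma\ge\bar\lambda$ on $[t_0,t_1]$, one has $a(t_0)\le Ae^{-X}\le A/(1+X)$. Lemma 2 and the inequality $S\le0$ at $t_0$ and $t_1$ give

$$
A^2L\le|\mathbf p(t_1)-\mathbf p(t_0)|\le q(t_0)+q(t_1)\le\frac{A}{1+X}+A-2\bar\lambda .
$$

Dividing by $A$ and rearranging,

$$
\frac{X}{1-\epsilon}+\frac{X}{1+X}\le2\epsilon .
$$

The left side increases strictly with $X$. At $X=\epsilon$, it equals $2\epsilon/(1-\epsilon^2)\ge2\epsilon$. Thus $X\le\epsilon$. ∎

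**Theorem 1.** *In each of the following cases there is exactly one throttle extremal, and it is the unique maximizer in Eq. (7):*

- *(a) $t_f<1$, $s_{\max}=\infty$, and $q\ge0$ is any function in $L^2$;*
- *(b) $q\ge0$ is V-shaped, and either $t_f<1$ or $s_{\max}<1$;*
- *(c) $q=|\mathbf p|$ with $\mathbf p$ affine in time.*

*Proof.* The set $I=\{\ell:s(t_f)\le s_{\max}\}$ is an interval. This is trivial in case (a) and follows from Lemma 1 otherwise. By Lemmas 3 and 4, $\Lambda$ passes from negative to positive at each of its zeros in $I$.

Let $\ell_0<\ell_1$ both satisfy Eq. (9). Suppose that $\Lambda(\ell_0)=0$. Then $\Lambda$ is positive just to the right of $\ell_0$. Since $\Lambda(\ell_1)\le0$, it has a first zero in $(\ell_0,\ell_1]$. That zero is approached from positive values, which is impossible.

Hence $\Lambda(\ell_0)<0$, and Eq. (9) gives $s_0(t_f)=s_{\max}$. This cannot happen in case (a). In the other cases, $\sigma_1\ge\sigma_0$ by Lemma 1, while $\int\sigma_1\le s_{\max}=\int\sigma_0$. So $\sigma_1=\sigma_0$.

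Finally, a maximizer exists, and every maximizer is a throttle extremal. ∎

### D. Global Optimality and Convexity

**Theorem 2.** *Let $\Psi$ be any convex functional, and let $(\bar{\mathbf u},\bar\sigma)$ be an extremal with primer $\mathbf p$. If a case of Theorem 1 applies to $q=|\mathbf p|$, this pair minimizes Eq. (5) globally. Every minimizer has the same $\sigma$, and the same $\mathbf u$ almost everywhere on $\{\mathbf p\ne\mathbf 0\}$. In particular, if $t_f<1$ and $s_{\max}=\infty$, every extremal is globally optimal.*

*Proof.* For any pair, Eq. (10) gives

$$
\mathcal J(\mathbf u,\sigma)-\mathcal J(\bar{\mathbf u},\bar\sigma)\ \ge\ \big[\Phi_q(\bar\sigma)-\Phi_q(\sigma)\big]+\int_0^{t_f}(q\sigma-\mathbf p^T\mathbf u)\,dt .
$$

By Theorem 1, the first term is positive unless $\sigma=\bar\sigma$. The second is nonnegative, and it vanishes only if $\mathbf u=\sigma\mathbf p/q$ almost everywhere on $\{q>0\}$. ∎

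Behind this result is a convexity property of the rocket itself. Define the *relaxed effort* needed to produce $\mathbf u$ by

$$
F(\mathbf u)=\min\{\tfrac12\|\sigma\|^2:\ \sigma\in\mathcal A,\ |\mathbf u|\le\sigma\},
$$

with $F=\infty$ when no such $\sigma$ exists. The relaxed problem is the minimization of $\Psi+F$.

**Theorem 3.** *Let $s_{\max}=\infty$. The functional $F$ is convex if $t_f<1$, and it is not convex if $t_f>1$.*

The proof is given in Appendix A.

**Remark 1.** Neither theorem uses the translational dynamics, apart from the convexity of $\Psi$. Both therefore apply to any linear model driven by $\mathbf u$, such as descent in a rotating frame or linearized rendezvous.

### E. Bounded Open-loop Controller

For $\boldsymbol\xi\in\mathbb R^6$, let $\mathbf p=-\tilde{\mathbf B}^T\boldsymbol\xi$, and let $\sigma_\xi$ be the unique throttle extremal for $q=|\mathbf p|$. Define

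$$
\boxed{\ \mathbf u_\xi=\frac{\mathbf p}{|\mathbf p|}\,\min\{e^s,\ (|\mathbf p|+\lambda)_+\}\ } \tag{15}
$$

At a zero of $\mathbf p$, the quotient is read as any unit vector. If $\mathbf p\equiv\mathbf 0$, then $\sigma_\xi=0$. Also define

$$
D(\boldsymbol\xi)=\tfrac12|\boldsymbol\xi|^2-\boldsymbol\xi^T\mathbf Z(0)+\Phi_q(\sigma_\xi),\qquad
\mathbf R(\boldsymbol\xi)=\boldsymbol\xi-\mathbf Z(0)-\int_0^{t_f}\tilde{\mathbf B}\mathbf u_\xi\,dt .
$$

The residual $\mathbf R$ is the difference between the assumed and the achieved values of $\mathbf Z(t_f)$.

**Theorem 4.** *For all $t_f>0$, $s_{\max}\in(0,\infty]$ and initial states, $D$ is strongly convex and continuously differentiable, with $\nabla D=\mathbf R$. Hence $\mathbf R$ has exactly one zero $\boldsymbol\xi^*$. The control $\mathbf u_{\xi^*}$ is the unique solution of Problem P, and it enters or leaves saturation at most three times. For every $\boldsymbol\xi$,*

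$$
\mathcal J(\mathbf u_\xi)-\mathcal J(\mathbf u_{\xi^*})\le\tfrac12|\mathbf R(\boldsymbol\xi)|^2. \tag{16}
$$

*Proof.* The last term of $D$ is the maximum, over all pairs, of

$$
-\boldsymbol\xi^T\int_0^{t_f}\tilde{\mathbf B}\mathbf u\,dt-\tfrac12\|\sigma\|^2 .
$$

It is therefore convex in $\boldsymbol\xi$. Thus $D$ is strongly convex and has $\mathbf R$ as a subgradient.

The maximizing pair is unique, by Theorem 1(c) and because a nonzero affine $\mathbf p$ vanishes at most once. It satisfies $\|\sigma_\xi\|\le2\|q\|$. If $\boldsymbol\xi_n\to\boldsymbol\xi$, every weak limit of the maximizing pairs is a maximizing pair for $\boldsymbol\xi$. Hence $\mathbf R$ is continuous, and a continuous selection of subgradients is a gradient.

At $\boldsymbol\xi^*$, one has $\mathbf Z(t_f)=\boldsymbol\xi^*$, so Eq. (10) holds. Theorem 2 gives optimality and uniqueness, and Lemma 2 bounds the number of switches.

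Direct substitution gives $\mathcal J(\mathbf u_\xi)=-D(\boldsymbol\xi)+\frac12|\mathbf R(\boldsymbol\xi)|^2$. Equation (16) follows from $D(\boldsymbol\xi)\ge D(\boldsymbol\xi^*)$. ∎

**Remark 2.** Each arc can be integrated in elementary functions. On unsaturated arcs, $\lambda$ is constant. On saturated arcs, $1/a$ is affine and $\frac{d}{dt}(a\lambda)=a^2(a-q)$. In both cases the remaining integrands are piecewise rational in $t$ and $q$, and $q^2$ is quadratic.

### F. Ground-Collision Avoidance

Assume that $t_f<1$ or $s_{\max}<1$, so that $s^\uparrow$ is bounded. A vertical full-thrust burn, continued while propellant remains, produces the altitude

$$
h^\uparrow(t)=h(0)+V_z(0)\,t-\tfrac12gt^2+\int_0^ts^\uparrow(\tau)\,d\tau. \tag{17}
$$

Before burnout, the integral equals $t+(1-t)\ln(1-t)$. Every pair has $\int_0^tu_z\le s(t)\le s^\uparrow(t)$, and therefore $h\le h^\uparrow$.

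Call a pair *feasible* if $h\ge0$. For a feasible pair $(\bar{\mathbf u},\bar\sigma)$, let $\mathcal L(\bar s)$ be the convex program

$$
\min\ \tfrac12|\mathbf Z(t_f)|^2+\tfrac12\|\sigma\|^2\quad\text{s.t.}\quad|\mathbf u|\le\sigma\le e^{\bar s}(1+s-\bar s),\quad s(t_f)\le s_{\max},\quad h\ge0. \tag{18}
$$

This is the linearization of [7], taken about $\bar s$. Since $e^{\bar s}(1+s-\bar s)\le e^s$, all its admissible points are feasible pairs, and $(\bar{\mathbf u},\bar\sigma)$ is one of them.

The pair $(\bar{\mathbf u},\bar\sigma)$ is *stationary* if it solves $\mathcal L(\bar s)$. Every local minimizer of the relaxed Problem G is stationary. An admissible point of $\mathcal L(\bar s)$ is *strict* if $s(t_f)<s_{\max}$ and both $h$ and $1+s-\bar s$ are positive on $[0,t_f]$.

**Lemma 5.** *If $h^\uparrow>0$ on $[0,t_f]$, every program $\mathcal L(\bar s)$ has a strict point. Moreover, every stationary pair is an extremal with primer*

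$$
\mathbf p(t)=-\tilde{\mathbf B}^T\mathbf Z(t_f)+\mathbf e_z\int_{[0,t_f]}(\tau-t)_+\,d\mu(\tau), \tag{19}
$$

*where $\mu$ is a finite nonnegative measure supported on $\{h=0\}$.*

The proof is given in Appendix B.

**Theorem 5.** *Assume that $t_f<1$ or $s_{\max}<1$.*

1. *Problem G has a feasible control if and only if $h^\uparrow\ge0$ on $[0,t_f]$.*
2. *If $h^\uparrow>0$ on $[0,t_f]$, Problem G has exactly one optimal control $\mathbf u^*$. It is given by the formula in Eq. (15), with the primer of Eq. (19). Its magnitude is Lipschitz, and the vector is continuous except possibly at one instant. The pair $(\mathbf u^*,|\mathbf u^*|)$ is the only stationary pair.*

*Proof.* Part 1 follows from $h\le h^\uparrow$ and the attainability of $h^\uparrow$.

For part 2, the relaxed problem has a minimizer by weak compactness, so a stationary pair exists. Take any stationary pair and its primer from Lemma 5. The horizontal part of $\mathbf p$ is affine, and $p_z$ is convex and Lipschitz.

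*The magnitude $q$ is convex.* The observation used here, that the primer cannot point downward at a contact, also underlies [9]. Suppose that the interval $\{p_z<0\}$ is nonempty. On it, $u_z\le0$ and $\ddot h\le-g$. A nonnegative strictly concave function has no interior zero, so $\mu$ has no mass in the interior of this interval.

Thus $p_z$ coincides there with an affine function $k$, and $k\le p_z$ everywhere by convexity. At any endpoint of the interval that does not belong to it, $k=0$. Hence $k\ge0$ outside the interval, and $|p_z|=\max\{p_z,-k\}$ is convex. If $p_z\ge0$ throughout, the convexity of $|p_z|$ is immediate. In either case, $q$ is the Euclidean norm of two nonnegative convex functions and is convex.

By Theorem 1(b) and Theorem 2, the pair is a global minimizer of the relaxed problem.

*The relaxation is tight.* Where $q>0$, Eq. (10) gives $\mathbf u=\sigma\mathbf p/q$. The zero set of $q$ is an interval, possibly empty or a single point. Suppose that it is $[t_1,t_2]$ with $t_1<t_2$. Then the horizontal part of $\mathbf p$ vanishes identically.

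If $t_2<t_f$, then $p_z$ is positive and increasing after $t_2$, and $t_2$ lies in the support of $\mu$. Hence $h(t_2)=\dot h(t_2)=0$. After $t_2$, one has $\ddot h=\sigma-g$, with $\sigma$ continuous and nondecreasing by Eq. (11). The constraint $h\ge0$ forces $\sigma(t_2)\ge g$, and so $V_z(t_f)\ge0$. But Eq. (19) gives $\mathbf p(t_f)=-\mathbf M_{VV}^2\mathbf V(t_f)$. This implies $p_z(t_f)\le0$, a contradiction.

Therefore $t_2=t_f$. Solving Eq. (8) backward from $\lambda(t_f)\le0$ shows that $\sigma=0$ on $[t_1,t_f]$. In all cases, $|\mathbf u|=\sigma$ almost everywhere, so the pair is a physical control.

*Uniqueness and regularity.* By Theorem 2, all minimizers have the same $\sigma$, and the same $\mathbf u$ where $q>0$. Almost everywhere else, $\sigma=0$. The minimizer is therefore unique, and every stationary pair equals it.

The profile $\sigma$ is Lipschitz because $q$, $s$ and $\lambda$ are. The vector $\sigma\mathbf p/q$ can be discontinuous only at an isolated zero of $q$, and there is at most one. ∎

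**Remark 3.** Suppose that part 2 applies, that $\mathbf M=\alpha\mathbf I$, and that some feasible control lands exactly at time $t_f$. That control has $\int|\mathbf u|^2dt\le\int e^s\dot s\,dt\le e^{s^\uparrow(t_f)}-1$. Comparing costs shows that $\mathbf u^*$ achieves

$$
|\mathbf x(t_f)|\le\alpha^{-1}\sqrt{e^{s^\uparrow(t_f)}-1}.
$$

The law thus meets any prescribed landing tolerance whenever an exact landing is possible. The limit $s_{\max}$ may be a propellant budget chosen by the designer.

## V. Implementation

### A. Calculating $\mathbf Z(t_f)$ and the Mass Co-state

For a given $\boldsymbol\xi$, Eq. (9) is the scalar equation

$$
E(\ell):=\max\{\Lambda(\ell),\ s(t_f)-s_{\max}\}=0 .
$$

The function $E$ is continuous and is negative for $\ell<-\max q$. By Lemmas 1, 3 and 4, it is nonnegative to the right of its smallest zero. Bisection therefore yields $\sigma_\xi$.

Any globally convergent method for differentiable convex minimization, applied to $D$, then yields $\boldsymbol\xi^*=\mathbf Z(t_f)$. Equation (16) serves as a stopping test. If the optimal trajectory of Problem P has $h\ge0$, it also solves Problem G, with no restriction on $t_f$ or $s_{\max}$.

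### B. Algorithm Flow and Mass Iteration

When the ground constraint matters, the following instance of the inner-approximation method [13] can be used.

1. Start from any feasible pair $(\mathbf u_0,\sigma_0)$, for example the vertical full-thrust burn.
2. Let $(\mathbf u_{k+1},\sigma_{k+1})$ be any solution of $\mathcal L(s_k)$, and repeat.

For general nonconvex problems, such a method is only expected to reach a stationary point. Here it reaches the global optimum.

**Theorem 6.** *Assume that $t_f<1$ or $s_{\max}<1$, and that $h^\uparrow>0$ on $[0,t_f]$. Then all iterates are feasible pairs, their costs are nonincreasing, and $(\mathbf u_k,\sigma_k)\to(\mathbf u^*,|\mathbf u^*|)$ in $L^2$.*

*Proof.* Each program has a solution by weak compactness. Since iterate $k$ is admissible in $\mathcal L(s_k)$, the costs decrease to a limit $\mathcal J_\infty$. Let a subsequence converge weakly to $(\bar{\mathbf u},\bar\sigma)$. This pair is feasible, its cost is at most $\mathcal J_\infty$, and $s_k\to\bar s$ uniformly along the subsequence.

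Take a strict point of $\mathcal L(\bar s)$ and write it as

$$
\sigma=\theta e^{\bar s}(1+s-\bar s),\qquad \mathbf u=\sigma\mathbf n,\qquad 0\le\theta\le1,\quad|\mathbf n|\le1 .
$$

Define $\tilde\sigma_k=\dot{\tilde s}_k$ by the linear equation

$$
\dot{\tilde s}_k=\theta e^{s_k}(1+\tilde s_k-s_k),\qquad \tilde s_k(0)=0 .
$$

Along the subsequence, $(\tilde\sigma_k\mathbf n,\tilde\sigma_k)\to(\mathbf u,\sigma)$ uniformly. By strictness, these points are admissible in $\mathcal L(s_k)$ for large $k$. Hence $\mathcal J_\infty\le\mathcal J(\mathbf u,\sigma)$.

Strict points are dense among the admissible points of $\mathcal L(\bar s)$, by convexity and Lemma 5. So $(\bar{\mathbf u},\bar\sigma)$ is stationary and has cost $\mathcal J_\infty$. By Theorem 5, it is the optimum, and the whole sequence converges weakly to it.

The terminal cost is weakly continuous, so $\|\sigma_k\|\to\|\mathbf u^*\|$. Together with $\|\mathbf u_k\|\le\|\sigma_k\|$, this gives strong convergence. ∎

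## VI. Performance Analysis

### A. Lunar Scenario

The scenario of [1] has $m_0=16400$ kg, $T_{\max}=56$ kN, $I_{sp}=300$ s and no propellant limit. Thus $t_b\approx861.6$ s, and its flight time of 304 s corresponds to $t_f\approx0.353$.

A vertical full-thrust burn gives a net upward acceleration above 1.79 m/s². It removes the initial sink rate of 150 m/s within 6.3 km, while the initial altitude is 15.24 km. Hence $h^\uparrow>0$.

Theorems 5 and 6 therefore apply to every flight time up to 861 s, with contact with the floor allowed. The collision guarantee of [1] ends at 304.8 s.

### B. Comparison with Prescribed-Mass Guidance

A linear-quadratic law with prescribed mass is affine in time on its unsaturated arcs. Consider instead the optimum of Problem P with propellant to spare, on an unsaturated arc that precedes a saturated one. By Eqs. (8) and (9),

$$
\mathbf u^*=\mathbf p+\lambda\,\frac{\mathbf p}{|\mathbf p|},\qquad \lambda=\text{const}>0 .
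$$

The lander burns extra propellant early in order to be lighter when the engine saturates.

A unit vector that is affine in time is constant. Hence $\mathbf u^*$ is not affine if its direction turns on that arc. In this situation, uniqueness shows that the open-loop law of [1] is not optimal for Eq. (4), even when it is supplied with its own exact mass history. Refining the mass approximation cannot supply the missing term.

## VII. Conclusions

The fixed-time, minimum-effort descent problem with bounded thrust can be solved globally with the exact mass dynamics. One scalar co-state accounts for the mass coupling. Without path constraints, the optimum is unique for all parameter values and follows from a six-dimensional convex minimization. With a ground constraint that a vertical burn clears, it is unique and globally computable when $t_f<t_b$ or the mass ratio is below $e$. Without a propellant limit, $t_b$ is the sharp threshold for convexity of the relaxed effort.

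The analysis does not cover a positive minimum thrust or a free final time. Ground contact is not treated when both $t_f\ge t_b$ and the mass ratio is at least $e$. No bound on the number of contacts, or on the rate of convergence, is claimed.

## Appendix A: Convexity of the Relaxed Effort

**The case $t_f<1$.** The argument follows a known principle of convex analysis: well-posedness of all linear perturbations forces convexity (see, e.g., [14]). A direct proof is given because only $\sigma$, and not $\mathbf u$, is uniquely determined here.

By Eq. (3), $\mathcal A$ is bounded. Weak compactness then shows that $F$ is lower semicontinuous. Let $\hat F$ be its closed convex envelope, so that $0\le\hat F\le F$.

First let $\mathbf v$ be a point at which $\hat F$ has a subgradient $\mathbf p$. Put $q=|\mathbf p|$, let $\sigma_q$ be the unique maximizer from Theorem 1(a), and set $\Phi^*=\Phi_q(\sigma_q)$. The functionals $F$ and $\hat F$ have the same convex conjugate, whose value at $\mathbf p$ is $\Phi^*$. Hence

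$$
\hat F(\mathbf v)=\langle\mathbf p,\mathbf v\rangle-\Phi^*.
$$

By the definition of $\hat F$, there is a sequence of finite convex combinations of pairs such that

$$
\sum_i\theta_i\mathbf u_i\to\mathbf v,\qquad \sum_i\theta_i\,\tfrac12\|\sigma_i\|^2\to\hat F(\mathbf v).
$$

Since $\langle\mathbf p,\mathbf u_i\rangle-\frac12\|\sigma_i\|^2\le\Phi_q(\sigma_i)\le\Phi^*$, it follows that $\sum_i\theta_i\Phi_q(\sigma_i)\to\Phi^*$.

Every maximizing sequence of $\Phi_q$ converges weakly to $\sigma_q$, by uniqueness. Its norms then converge, so the convergence is strong. Consequently, $\Phi_q$ is bounded away from $\Phi^*$ outside any ball about $\sigma_q$. As $\mathcal A$ is bounded,

$$
\sum_i\theta_i\|\sigma_i-\sigma_q\|\to0 .
$$

Passing to the limit in $|\sum_i\theta_i\mathbf u_i|\le\sum_i\theta_i\sigma_i$ gives $|\mathbf v|\le\sigma_q$. Therefore $F(\mathbf v)\le\frac12\|\sigma_q\|^2=\hat F(\mathbf v)$.

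Now let $\mathbf u$ be any point with $\hat F(\mathbf u)<\infty$, and let $\mathbf v_n$ minimize $\hat F(\mathbf v)+n\|\mathbf v-\mathbf u\|^2$. Then $\hat F$ has a subgradient at $\mathbf v_n$, $\mathbf v_n\to\mathbf u$, and $\hat F(\mathbf v_n)\le\hat F(\mathbf u)$. Thus

$$
F(\mathbf u)\le\liminf F(\mathbf v_n)\le\hat F(\mathbf u),
$$

and $F=\hat F$ is convex.

**The case $t_f>1$.** Choose $1<L<t_f$ and $0<\delta\le t_f-L$. For $1\le c\le e^L$, let $\mathbf u_c=c\,\mathbf e_z$ on $[L,L+\delta]$, and let $\mathbf u_c=\mathbf 0$ elsewhere.

Any $\sigma\in\mathcal A$ with $\sigma\ge|\mathbf u_c|$ has $s(L)\ge\ln c$. By the Cauchy–Schwarz inequality, the cheapest choice is $(\ln c)/L$ before the pulse, $c$ during it, and zero afterward. This profile is admissible because $(\ln c)/L\le1$. Hence

$$
F(\mathbf u_c)=\frac{(\ln c)^2}{2L}+\frac{\delta c^2}{2},\qquad \frac{d^2}{dc^2}F(\mathbf u_c)=\frac{1-\ln c}{Lc^2}+\delta .
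$$

For fixed $c\in(e,e^L)$ and small $\delta$, the second derivative is negative. Since $\mathbf u_c$ is linear in $c$, $F$ is not convex. ∎

## Appendix B: Multipliers for the Ground Constraint

**A strict point.** Let $\mathcal K$ be the convex set defined by $|\mathbf u|\le\sigma\le e^{\bar s}(1+s-\bar s)$. Put $\sigma^\uparrow=\dot s^\uparrow$ and $y=1-e^{\bar s-s^\uparrow}$. With $c=e^{-s^\uparrow(t_f)}\in(0,1)$,

$$
0\le c\,(s^\uparrow-\bar s)\le y\le s^\uparrow-\bar s .
$$

Take $s=\bar s+y$, which satisfies $s\le s^\uparrow$. Its derivative is

$$
\sigma=\bar\sigma y+\sigma^\uparrow e^{\bar s-s^\uparrow}\in\big[0,\ e^{\bar s}(1+y)\big].
$$

Hence $(\sigma\mathbf e_z,\sigma)\in\mathcal K$. Moreover,

$$
s(t)\ge(1-c)\bar s(t)+cs^\uparrow(t)\ge(1-c)\int_0^t\bar u_z\,d\tau+cs^\uparrow(t).
$$

The altitude of this point is therefore at least $(1-c)\bar h+ch^\uparrow>0$.

For small $\epsilon>0$, the point $\mathbf u=\mathbf 0$, $\sigma=\bar\sigma(1-\epsilon e^{\bar s})$ also lies in $\mathcal K$. It has $s=\bar s+\epsilon(1-e^{\bar s})$, and so $s(t_f)<s_{\max}$. A convex combination of the two points, with a small positive weight on the second, is strict.

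**The multipliers.** The convex multiplier theorem [12, Sec. 8.3] applies to a convex cost on a convex set, with convex inequality constraints in a normed space whose positive cone has nonempty interior. It states that, if some point satisfies the inequalities strictly, then a minimizer also minimizes the Lagrangian for a nonnegative multiplier that obeys complementary slackness.

Let $(\bar{\mathbf u},\bar\sigma)$ be stationary. Apply the theorem on $\mathcal K$ to the constraints $h\ge0$ in $C[0,t_f]$ and $s(t_f)\le s_{\max}$. It yields a finite measure $\mu\ge0$ supported on $\{\bar h=0\}$, and a number $\beta\ge0$ that vanishes when $\bar s(t_f)<s_{\max}$.

The terminal cost is differentiable, so it may be replaced in the Lagrangian by its linearization at $\bar{\mathbf u}$. The altitude $h(\tau)$ depends on the control through $\int(\tau-t)_+u_z(t)\,dt$. Hence $(\bar{\mathbf u},\bar\sigma)$ maximizes

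$$
\langle\mathbf p,\mathbf u\rangle-\tfrac12\|\sigma\|^2-\beta s(t_f)
$$

over $\mathcal K$, with $\mathbf p$ given by Eq. (19). This gives $\mathbf p^T\bar{\mathbf u}=q\bar\sigma$. The inequality in Eq. (10) follows from the convexity of the terminal cost, together with $\int(h-\bar h)\,d\mu\ge0$ whenever $h\ge0$.

Finally, write $\dot s=\theta e^{\bar s}(1+s-\bar s)$ with $\theta\in[0,1]$. Among such trajectories with $\max|s-\bar s|<1$, the trajectory $\bar s$ maximizes $\Phi_q(\sigma)-\beta s(t_f)$. The free-endpoint maximum principle gives

$$
\bar\sigma=\min\{e^{\bar s},(q+\lambda)_+\},\qquad \dot\lambda=-\bar\sigma(q+\lambda-\bar\sigma),\qquad \lambda(t_f)=-\beta .
$$

These are Eqs. (8) and (9). ∎

## References

[1] Nataf, O., and Shaferman, V., "Optimal Bounded Thrust Powered Descent with Analytical Ground-Collision Avoidance," arXiv:2606.17050, 2026.

[2] Cherry, G. W., "A General, Explicit, Optimizing Guidance Law for Rocket-Propelled Spaceflight," AIAA Paper 64-638, 1964.

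[3] D'Souza, C. N., "An Optimal Guidance Law for Planetary Landing," AIAA Paper 97-3709, 1997.

[4] Guo, Y., Hawkins, M., and Wie, B., "Waypoint-Optimized Zero-Effort-Miss/Zero-Effort-Velocity Feedback Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 36, No. 3, 2013.

[5] Frenkel, R., and Shaferman, V., "Optimal Powered Descent Guidance with Pyramid-Shaped Approach-Angle Constraints," arXiv:2606.17280, 2026.

[6] Li, W., Xu, Z., Shen, D., and Gong, S., "Microsecond-Class Powered-Descent Optimization via Exact Condensation and Strong Convex Regularization," arXiv:2607.25260, 2026.

[7] Açıkmeşe, B., and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007, pp. 1353–1366.

[8] Choi, J., and Kim, J.-H., "Powered Descent Guidance via First-Order Optimization with Expansive Projection," arXiv:2310.00397, 2023.

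[9] Leparoux, C., Hérissé, B., and Jean, F., "Structure of Optimal Control for Planetary Landing with Control and State Constraints," *ESAIM: Control, Optimisation and Calculus of Variations*, Vol. 28, 2022, Article 67.

[10] Bryson, A. E., and Ho, Y.-C., *Applied Optimal Control*, Hemisphere, 1975.

[11] Vinter, R., *Optimal Control*, Birkhäuser, 2000.

[12] Luenberger, D. G., *Optimization by Vector Space Methods*, Wiley, 1969.

[13] Marks, B. R., and Wright, G. P., "A General Inner Approximation Algorithm for Nonconvex Mathematical Programs," *Operations Research*, Vol. 26, No. 4, 1978.

[14] Soloviov, V., "Duality for Nonconvex Optimization and Its Applications," *Analysis Mathematica*, Vol. 19, 1993.
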